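# Off-Policy Evaluation via Embeddings with Unknown Direct Effects: The Optimal Gain in MSE

Claude

*Autonomous unpublished manuscript*

## Abstract

Action embeddings can greatly reduce the variance of off-policy evaluation (OPE). The marginalized inverse propensity score (MIPS) estimator obtains this reduction, but its gain in mean squared error becomes a loss when actions have a sufficiently large direct effect on the reward. We determine how much of the gain can be kept when that effect is unknown. Our estimator essentially matches MIPS when there is no direct effect, and its worst-case error is near-optimal for all sizes of direct effect at once. The bounds are non-asymptotic and need no support assumption. With one embedding, the leading constant matches the lower bound. With a fixed number $d\ge2$ of nested embeddings, adapting to the unknown direct effects costs a factor of exactly $5/4$ in the worst case. For deep hierarchies, the cost grows as $d^{1/4}$ up to logarithms.

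## 1. Introduction

OPE estimates the value of a new policy from the logs of another. When there are many actions, inverse propensity score (IPS) weights become very large. Saito & Joachims (2022) therefore proposed MIPS, which reweights an embedding of the action instead. Their analysis leads to a formula for the gain in mean squared error (MSE) of MIPS over IPS.

This gain is nonnegative when the embedding mediates the whole effect of the action. Otherwise MIPS generally has a bias that more data cannot remove. Later estimators remove the bias under conditions on a reward model (Saito et al., 2023; Shimizu & Forastiere, 2023). Another remedy is to select an embedding with SLOPE (Su et al., 2020; Tucker & Lee, 2021), and Betlei (2026) identifies the choice of depth in an embedding hierarchy as an open problem. These works do not determine the smallest achievable error under an unknown direct effect.

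We identify this error for every pair of policies and every embedding distribution. We then construct *safeguarded MIPS* (SMIPS), which corrects MIPS, or any other pilot estimator, so as to attain it up to the factors above. We prove that the factor $5/4$ and the exponent $1/4$ cannot be improved. The gain over selection methods can be polynomial. In one example SMIPS has MSE $O(n^{-1})$, while every data-dependent convex combination of clipped IPS and MIPS estimators has MSE at least of order $n^{-1/2}$.

## 2. Off-Policy Evaluation

We use the contextual bandit model with action embeddings, and discuss related work in Appendix A. The data are $n$ independent draws
$$(x,a,e,r)\sim p(x)\,\pi_0(a|x)\,p(e|x,a)\,p(r|x,a,e),\qquad r\in[0,1].$$
The action and embedding spaces are finite, and the context space is standard Borel. The logging policy $\pi_0$, the target policy $\pi$ and $p(e|x,a)$ are known. Together with $p(x)$, they form the *design*.

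Let $P$ and $\Pi$ be the laws of $z=(x,a,e)$ under $\pi_0$ and $\pi$, and write $Pf=\int f\,dP$. With $q(z)=\mathbb E[r|z]$, the policy value is $V=\Pi q$. We write $\mathrm{RMSE}=\mathrm{MSE}^{1/2}$. The letters $C,c$ denote positive universal constants.

IPS and MIPS average the rewards with the respective weights
$$w(x,a)=\frac{\pi(a|x)}{\pi_0(a|x)},\qquad w(x,e)=\frac{p(e|x,\pi)}{p(e|x,\pi_0)}.$$
Under common support, Theorem 3.7 of Saito & Joachims (2022) states that
$$n\big(\mathrm{MSE}(\hat V_{\rm IPS})-\mathrm{MSE}(\hat V_{\rm MIPS})\big)=\mathbb E\big[(w(x,a)^2-w(x,e)^2)r^2\big]+2VB-(n-1)B^2,$$
where $B$ is the bias of MIPS. For square-integrable weights and $B\neq0$, the right side tends to $-\infty$ with $n$.

## 3. The Safeguarded MIPS Estimator

We allow a chain of embeddings $e^{(0)},\dots,e^{(d-1)}=e$, each a function of the next, and put $e^{(d)}=(a,e)$. The original setting is $d=1$. Discarding embedding coordinates one at a time gives longer chains.

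A *level-$k$ cell* consists of the triples with $p(e|x,a)>0$ that share a value of $(x,e^{(k)})$. A *profile* is a vector $\delta$ with $1\ge\delta_0\ge\dots\ge\delta_{d-1}\ge0$. We set $\delta_{-1}=1$ and $\delta_d=0$, and define
$$\mathcal F_\delta=\{q:\ 0\le q\le1,\ \ \max q-\min q\le\delta_k\text{ on each level-}k\text{ cell, for all }k\}.$$
Thus $\delta_k$ bounds the direct effect that $e^{(k)}$ misses. The class $\mathcal F_0$ expresses no direct effect on the mean reward given $e^{(0)}$. For a fixed design, let $R_\delta(T)$ be the supremum of $\mathrm{RMSE}(T)$ over reward laws with $q\in\mathcal F_\delta$.

We first treat a known profile. Let $w_k\in[0,\infty]$ be the ratio of the $\Pi$- and $P$-probabilities of the level-$k$ cell given $x$, with $0/0=0$. Let $E_k$ be conditional expectation under $P$ given that cell. For thresholds $\tau_0,\dots,\tau_d$, define
$$u_\tau=w_0\wedge\tau_0+\sum_{k=1}^d\xi_k(\tau_k),\qquad \xi_k(y)=w_k\wedge y-E_{k-1}[w_k\wedge y].$$
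The thresholds $(\infty,0,\dots,0)$ give MIPS. Under common support, infinite thresholds give IPS. Finally, put
$$\omega(\delta,t)=\sup\{\Pi h:\ h\in\mathcal F_\delta,\ 2Ph^2\le t\}.$$

**Proposition 3.1** (Known Direct Effects). *Let $s,t>0$ satisfy $\omega(\delta,t)\le s$, and let $\tau_k=4s\delta_{k-1}/t$. Then*
$$\sup_{q\in\mathcal F_\delta}|\Pi q-P(u_\tau q)|\le s,\qquad Pu_\tau^2\le32s^2/t .$$
*Moreover, $c\,\omega(\delta,1/n)\le\inf_TR_\delta(T)\le6\,\omega(\delta,1/n)$.* The proof is in Appendix B.2.

For an unknown profile, SMIPS takes a pilot $\hat V_0$ and a tolerance $\eta\ge n^{-1/2}$. At each of finitely many scales $s$, it computes a lower bound $\underline V_s$ and an upper bound $\overline V_s$. Starting from $v=\hat V_0$, it applies
$$v\leftarrow\min\{\max\{v,\underline V_s\},\overline V_s\}\tag{1}$$
in increasing order of $s$. Appendices B.4 and B.6 give two constructions of the bounds. Neither uses $\delta$ or $p(x)$.

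### 3.1. Theoretical Analysis

Let $\mathrm{kl}(q,g)$ be the Kullback–Leibler divergence between Bernoulli laws, with the convention $0\cdot\infty=0$. Define
$$\Omega(\delta,t)=\sup\{\Pi(q-g):\ q\in\mathcal F_\delta,\ g\in\mathcal F_0,\ P\,\mathrm{kl}(q,g)\le t\}.$$
This is nondecreasing and concave in $t$, hence continuous for $t>0$. With $L(s)=2\log(s/\eta)$, our benchmark is
$$\rho(\delta)=\min\{s\ge8\eta:\ \Omega(\delta,L(s)/n)\le s\},\qquad L_\delta=L(\rho(\delta))>4.$$
The first theorem shows that accuracy $\eta$ under no direct effect forces an error of about $\rho(\delta)$ on $\mathcal F_\delta$.

**Theorem 3.2** (Lower Bound). *For every design, $n$ and $\delta$, any estimator $T$ with $R_0(T)\le\eta$ satisfies*
$$R_\delta(T)\ge(1-4L_\delta^{-1/5})\,\rho(\delta).$$
The proof is in Appendix B.3.

Our main result gives a single estimator for all profiles. Put $\kappa_1=1$, and $\kappa_d=5/4$ for $d\ge2$.

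**Theorem 3.3** (MSE Gain of SMIPS). *Fix $\varepsilon\in(0,1/10]$, $\eta\ge n^{-1/2}$ and any pilot. With the bounds of Appendix B.4, the following hold for every design and every $n$.*

*(a) For each reward law with $q\in\mathcal F_0$,*
$$\mathrm{RMSE}(\hat V_{\rm SMIPS})\le\mathrm{RMSE}(\hat V_0)+\varepsilon\eta .$$

*(b) For all profiles $\delta$ simultaneously,*
$$R_\delta(\hat V_{\rm SMIPS})\le\kappa_d\Big(1+C\varepsilon+\frac{Cd\log(d/\varepsilon)}{\varepsilon^5L_\delta}\Big)\rho(\delta).$$
The proof is in Appendix B.4.

With MIPS as the pilot, part (a) preserves its variance reduction on each instance with no direct effect, up to $\varepsilon\eta$. The choice $\eta=n^{-1/2}$ is always available.

If $R_0(\hat V_0)\le0.9\eta$, then SMIPS meets the constraint of Theorem 3.2. For MIPS under common embedding support, this holds when $Pw_0^2/n\le(0.9\eta)^2$. The ratio of the upper and lower bounds then tends to $\kappa_d$ as $L_\delta\to\infty$ and then $\varepsilon\to0$, uniformly over designs and sample sizes. When $L_\delta$ stays bounded, the error is already $O(\eta)$ for fixed $d$ and $\varepsilon$.

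SMIPS also competes with every weighting estimator. Let $B_\delta(u)=\sup_{q\in\mathcal F_\delta}|\Pi q-P(uq)|$. Either $\rho(\delta)=8\eta$ or $\rho(\delta)=\Omega(\delta,L_\delta/n)$. Since $\Omega\le\omega$ (Lemma B.2), Cauchy–Schwarz gives
$$\rho(\delta)\le\max\Big\{8\eta,\ \inf_u\Big(B_\delta(u)+\sqrt{\frac{L_\delta\,Pu^2}{2n}}\Big)\Big\}.$$
The infimum includes IPS, MIPS at every level, and all their clipped and mixed versions.

### 3.2. Data-Driven Embedding Selection

The factor $5/4$ is the true cost of not knowing which embeddings are adequate.

**Theorem 3.4** (Optimality of $5/4$). *For every $d\ge2$, there are designs indexed by $n$ and two profiles $\delta,\delta'$ with the following property. For $\eta=n^{-1/2}$ we have $L_{\delta'}\to\infty$, and any estimators with $R_\delta(T_n)=O(\rho(\delta))$ satisfy*
$$R_{\delta'}(T_n)\ge(5/4-o(1))\,\rho(\delta').$$
The proof is in Appendix B.5.

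Theorem 3.3 gives its leading constant when $d\log d\ll L_\delta$. The next result shows that no constant is possible when $d\gg L_\delta$, and determines the growth in that regime.

**Theorem 3.5** (Cost of Depth).

*(a) Let $\eta\ge n^{-1/2}$. With the bounds of Appendix B.6, $\mathrm{RMSE}(\hat V_{\rm SMIPS})\le\mathrm{RMSE}(\hat V_0)+\eta$ whenever $q\in\mathcal F_0$. For every design, $n$ and $\delta$,*
$$R_\delta(\hat V_{\rm SMIPS})\le C\,(2+d/L_\delta)^{1/4}\sqrt{\log(2+d/L_\delta)}\ \rho(\delta).$$

*(b) For all $d\ge\ell\ge C$, there are a design and a sample size with the following property. For $\eta=n^{-1/2}$, every estimator with $R_0(T)\le2\eta$ satisfies*
$$R_\delta(T)\ge c\,(d/\ell)^{1/4}\rho(\delta)$$
*at some profile with $\ell/2\le L_\delta\le2\ell$.*

The proofs are in Appendices B.6 and B.7.

Nesting cannot simply be dropped. Let $e=a$, let $\pi_0$ be uniform on $\{(0,1),(1,0)\}$, and let $\pi$ choose $(1,1)$. The rewards $r=e_1$ and $r=1-e_2$ generate identical logs but have values $1$ and $0$. Yet each is fully mediated by a single coordinate whose marginal weights are at most $2$.

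## 4. Analytical Evaluation

**What does robustness cost with many actions?** Take one context, $K$ actions in $m$ equal clusters, uniform logging and a deterministic target. Let $d=1$, $\delta_0=1$ and $\eta=2\sqrt{m/n}$. Pinsker's inequality gives $\Omega(1,t)\le\sqrt{Kt/2}$. Raising only the target action's mean from $1/2$ shows that this is asymptotically exact as $Kt\to0$.

Suppose $K/m\to\infty$ and $K\log(K/m)/n\to0$. By Theorems 3.2 and 3.3, the smallest worst-case MSE among estimators with $R_0\le\eta$ is
$$(1+o(1))\,\frac{K\log(K/m)}{2n}.$$
SMIPS attains this value when $\varepsilon\to0$ slowly. The worst-case squared bias of MIPS tends to $1$.

**Is selecting between IPS and MIPS enough?** Take two contexts, actions $\{0,1\}$ and a constant embedding. Put $b=n^{-1/4}$ and $p(x{=}1)=b$. The target always chooses action $1$, which is logged with probability $n^{-2}$ in context $1$ and $1/2$ in context $2$. Let $r=1$ in context $1$ and $r=ba$ in context $2$. Then $\delta_0=b$ and $V=b+(1-b)b$.

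MIPS equals $b+(1-b)b/2+O_P(n^{-1/2})$. With probability tending to one, the rare action is never logged, and IPS equals $(1-b)b+O_P(n^{-1/2})$. Clipping the weights only lowers these estimates. Hence every data-dependent convex combination of them, including the choice made by SLOPE, has MSE at least $cn^{-1/2}$ for large $n$.

In contrast, $\Pi h\le b^2+2Ph$ on $\mathcal F_\delta$, so $\omega(\delta,t)\le n^{-1/2}+\sqrt{2t}$. For $\eta=n^{-1/2}$ this gives $\rho(\delta)=8\eta$, and SMIPS has MSE $O(1/n)$.

## 5. Conclusion and Future Work

We have characterized the trade-off between accuracy under no direct effect and robustness to its violation. Adapting to the violation has leading cost $1$ for one embedding and $5/4$ for a longer fixed chain, and the cost grows with exponent $1/4$ in the depth.

Several questions remain. Theorem 3.5 leaves a gap of a square-root logarithm. Like the original MSE formula, our results use the true embedding distribution. The lower-order constants are large, and we have not evaluated SMIPS empirically.

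## A. Related Work

**Off-Policy Evaluation with Embeddings:** OffCEM (Saito et al., 2023) is unbiased when its reward model gets within-cluster differences right. Shimizu & Forastiere (2023) give a doubly robust form of MIPS, and Taufiq et al. (2023) marginalize the weights onto the reward. Any of these can serve as our pilot. Betlei (2026) bounds the bias of hierarchical MIPS by within-cell reward variation times a total variation distance. The refinement of SLOPE by Tucker & Lee (2021) competes with an ordered list of estimators up to a factor $\sqrt6+3$. Our comparison is with all estimators.

**Minimax Off-Policy Evaluation:** Wang et al. (2017) and Ma et al. (2021) study minimax risk without embeddings. Mou et al. (2023) and Khan et al. (2023) handle weak or missing overlap through kernel and smoothness assumptions.

**Adaptive Estimation:** Moduli of continuity for functionals go back to Donoho & Liu (1991). The closest statistical work is Cai & Low (2005), who characterize adaptation between convex classes in Gaussian white noise up to constants. Our benchmark is a Kullback–Leibler analogue of theirs, and Theorem 3.2 is a constrained risk inequality in the sense of Brown & Low (1996). Lepski & Spokoiny (1997) and Tsybakov (1998) obtain sharp adaptation over smoothness scales. Bickel (1984) and Armstrong et al. (2023) combine unbiased and possibly biased Gaussian estimators.

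**Sources of the Techniques:** Update (1) is a variant of Lepski's method. Lemma B.5 and the max–min combination of pairwise statistics adapt Juditsky & Nemirovski (2009, 2018). Appendix B.6 uses the pairwise comparisons of Goldenshluger & Lepski (2011) and the truncation argument of Catoni (2012). The variance bound in Appendix B.2 uses the classical energy inequality for supermartingales. The sparse prior in Appendix B.7 follows Cai & Low (2004) and Collier et al. (2017). Our contribution is the analysis of embedding hierarchies, which yields the weights $u_\tau$, bounds uniform in the design, the constant $5/4$ and the exponent $1/4$.

## B. Proofs

### B.1. Auxiliary Lemmas

Call a function *level-$k$* if it is constant on level-$k$ cells, and put $\gamma_k=\delta_{k-1}-\delta_k$. In Lemmas B.1 and B.2 and in Appendix B.4, we also allow $\delta_0>1$.

**Lemma B.1.** *Every $h\in\mathcal F_\delta$ is a sum $\sum_{k=0}^df_k$, where $f_k\ge0$ is level-$k$, $f_0\le(1-\delta_0)_+$, and $f_k\le\gamma_k$ for $k\ge1$.*

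*Proof.* Let $h_k$ be the maximum of $h$ on the level-$k$ cell. Set $m_{-1}=0$ and $m_k=\max\{m_{k-1},h_k-\delta_k\}$. Then $m_k\le h$ and $m_d=h$. Since $h_k\le h_{k-1}$, the increments $f_k=m_k-m_{k-1}$ satisfy the stated bounds. ∎

Define two more moduli, both nondecreasing and concave in $t$:
$$M(\delta,\delta',t)=\sup\{\Pi(q-g):\ g\in\mathcal F_\delta,\ q\in\mathcal F_{\delta'},\ P\,\mathrm{kl}(q,g)\le t\},$$
$$U(\delta,t)=\sup\{\Pi h:\ h\in\mathcal F_\delta,\ g\ge0\text{ level-}(d{-}1),\ g+h\le1,\ P\,\mathrm{kl}(g+h,g)\le t\}.$$
By concavity, $\Omega/t$ and $U/t$ are nonincreasing in $t$. Rescaling $h\in\mathcal F_\delta$ gives
$$\Pi h\le\omega(\delta,t)\max\{1,\sqrt{2Ph^2/t}\}.\tag{2}$$
We also use Taylor's formula
$$\mathrm{kl}(q,g)=(q-g)^2\int_0^1\frac{1-y}{q_y(1-q_y)}\,dy,\qquad q_y=g+y(q-g).\tag{3}$$

**Lemma B.2.**

*(a) $\Omega\le U\le\omega\le\frac54\Omega$, and $U=\Omega$ if $d=1$.*

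*(b) $M(\delta,\delta',t)\le U(\delta',t)+\frac52U(\delta,t)$.*

*(c) $M(\delta,\delta',2\varepsilon t)\le(U(\delta,t)+U(\delta',t))/(1-\varepsilon)$ for $0<\varepsilon<1$.*

*Proof.* (a) Taking $h=(q-g)_+$ gives $\Omega\le U$. If $d=1$, taking $q=g+h$ gives the converse. Pinsker's inequality gives $U\le\omega$.

The integral in (3) is convex in $q$. For $g=1/5$ and $q\in[g,1]$, it is therefore at most the larger of its endpoint values, which is $\max\{\frac{25}8,\frac{25}{16}\log5\}=\frac{25}8$. Hence $\mathrm{kl}(\frac15+\frac45h,\frac15)\le2h^2$, which proves $\Omega\ge\frac45\omega$.

(b) Take a feasible pair and put $h=(q-g)_+\in\mathcal F_{\delta+\delta'}$. Then $2Ph^2\le t$. Decompose $h$ by Lemma B.1, and set
$$h_1=\sum_{k\ge1}f_k\wedge\gamma_k\in\mathcal F_\delta,\qquad h_2=h-h_1\in\mathcal F_{\delta'},$$
where the $\gamma_k$ belong to $\delta$. Split $h_2$ into $h_3=h_2\wedge\gamma_d\in\mathcal F_\delta$ and $h_4=(h_2-\gamma_d)_+\in\mathcal F_{\delta'}$. All four functions lie between $0$ and $h$, so $\Pi(h_1+h_3)\le2\omega(\delta,t)\le\frac52U(\delta,t)$.

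Let $\bar g$ be the maximum of $g$ on the level-$(d-1)$ cell, so that $g\le\bar g\le g+\gamma_d$. Where $h_4>0$, we have $g\le\bar g\le\bar g+h_4\le q$. Thus $\mathrm{kl}(\bar g+h_4,\bar g)\le\mathrm{kl}(q,g)$ everywhere, and $\Pi h_4\le U(\delta',t)$.

(c) The split $h=h_1+h_2$ bounds the left side by $\omega(\delta,2\varepsilon t)+\omega(\delta',2\varepsilon t)$. Bounding $\mathrm{kl}$ by the $\chi^2$-divergence gives $\mathrm{kl}(\varepsilon+(1-\varepsilon)h,\varepsilon)\le h^2/\varepsilon$. Hence $(1-\varepsilon)\,\omega(\cdot,2\varepsilon t)\le U(\cdot,t)$. ∎

The *empirical design* replaces $p(x)$ by the uniform law on $x_1,\dots,x_n$, treated as distinct contexts. We mark its quantities with a subscript $n$. A centered mean of $n$ i.i.d. variables in $[0,1]$, such as $\Pi_nq-V$, has $L^2$ norm at most $\eta/2$ and $L^4$ norm at most $\eta$.

**Lemma B.3.** *Fix $\delta$, $L_0\ge0$ and $\kappa\in[1,5/4]$. There is a function $\bar s\ge\rho(\delta)$ of the contexts such that*
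$$\kappa\,\Omega_n\big(\delta,(L_0+L(s))/n\big)\le s\quad\text{for all }s\ge\bar s,\qquad \|\bar s\|_2\le\kappa\Big(1+\frac{C(1+L_0)}{L_\delta}\Big)\rho(\delta).$$

*Proof.* Write $\rho=\rho(\delta)$ and $t=L_\delta/n$. Let $\mu_0\ge0$ be a supergradient of $\Omega(\delta,\cdot)$ at $t$, and put $\mu=\mu_0+\eta/t$. Then
$$J:=\sup_{q\in\mathcal F_\delta,\,g\in\mathcal F_0}\{\Pi(q-g)-\mu P\,\mathrm{kl}(q,g)\}\le\rho+\eta-\mu t.$$
The constraints separate over contexts, so $J=\mathbb E\,j(x)$ and $J_n=\frac1n\sum_ij(x_i)$ with $j\in[0,1]$. To justify this interchange, take each per-context supremum over a countable dense set of $(0,1)$-valued pairs. This provides measurable near-maximizers.

Consequently $\Omega_n(\delta,t)\le\mu t+J_n\le\rho(1+Z)$, where $Z=(\eta+|J_n-J|)/\rho$ and $\|Z\|_4\le2\eta/\rho\le2/L_\delta$.

For $s=\kappa\rho(1+Z)y$ with $y\ge1$, we have $L(s)\le L_\delta+1+2Z+2(y-1)$. By concavity, the first claim holds at $s$ if $(L_0+L(s))/L_\delta\le y$. Since $L_\delta>4$, it suffices that $y\ge1+Z+2(L_0+1)/L_\delta$. Both claims therefore hold for
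$$\bar s=\kappa\rho(1+Z)^2\big(1+2(L_0+1)/L_\delta\big).\qquad∎$$

**Lemma B.4.** *For $y\in\mathbb R$, put $O_s=\max\{\underline V_s-y,\ y-\overline V_s,\ 0\}$. The output $T$ of (1) satisfies $|T-y|\le\max\{|\hat V_0-y|,\max_sO_s\}$. For every scale $s_*$ that is used, it also satisfies*
$$|T-y|\le\max\{\overline V_{s_*}-y,\ y-\underline V_{s_*},\ \max_{s\ge s_*}O_s\}.$$

*Proof.* An update sends $v$ to a point between $\min\{v,\overline V_s\}$ and $\max\{v,\underline V_s\}$. That point also lies between $\min\{\underline V_s,\overline V_s\}$ and $\overline V_s$. Both claims follow by induction over the scales. ∎

### B.2. Proof of Proposition 3.1

Put $\lambda=4s/t$, $X_k=w_k\wedge\tau_k$ and $h=\max_kX_k/\lambda$. On a level-$l$ cell, $X_k/\lambda$ is constant for $k\le l$ and lies in $[0,\delta_l]$ for $k>l$. Hence $h\in\mathcal F_\delta$.

The set $\{\lambda h>y\}$ is a disjoint union of cells whose weight exceeds $y$. Thus $yP(\lambda h>y)\le\Pi(\lambda h>y)$. Integrating over $y$ gives $Ph^2\le2\Pi h/\lambda$. Together with (2), this yields
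$$\Pi h\le s,\qquad2Ph^2\le t.\tag{4}$$

Set $X_{d+1}=0$ and $A_k=X_k-E_kX_{k+1}$. Since $E_kw_{k+1}\le w_k$ and the thresholds are nonincreasing, $A_k\ge0$. Also $u_\tau=\sum_kA_k$ and $E_k\sum_{l\ge k}A_l=X_k$. Therefore
$$Pu_\tau^2\le2P\sum_kA_kX_k\le2\lambda P(u_\tau h).$$
By Cauchy–Schwarz, $Pu_\tau^2\le4\lambda^2Ph^2\le32s^2/t$.

Decompose $q$ by Lemma B.1. Since $E_ku_\tau\ge X_k$,
$$\Pi q-P(u_\tau q)\le\sum_k\big(\Pi f_k-P(X_kf_k)\big)\le\sum_k\gamma_k\Pi(w_k>\tau_k)\le\Pi h\le s.$$
The third inequality holds because, if $k$ is the first level with $w_k>\tau_k$, then $\sum_{l\ge k}\gamma_l=\delta_{k-1}\le h$. Applying the bound to $1-q$ and using $Pu_\tau=PX_0\le1$ gives the other direction.

For $t=1/n$ and $s=\omega(\delta,t)$, the estimator $\frac1n\sum_iu_\tau(z_i)r_i$ thus has MSE at most $33s^2$. For the lower bound, take $h\in\mathcal F_\delta$ with $2Ph^2\le1/n$. Bernoulli rewards with means $(1+h)/2$ and $1/2$ give sample laws with divergence at most $1/2$. Their values differ by $\Pi h/2$, so Le Cam's two-point bound applies. ∎

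### B.3. Proof of Theorem 3.2

Write $L=L_\delta$, $\rho=\rho(\delta)$ and $\varepsilon=L^{-1/5}$. We may assume $\varepsilon<1/4$. Then $\rho>8\eta$, so $\Omega(\delta,L/n)=\rho$.

Take a feasible pair with value gap $D$ close to $\rho$, and apply $y\mapsto\varepsilon+(1-2\varepsilon)y$ to both functions. The new pair $(q,g)$ lies in the same classes and has gap $(1-2\varepsilon)D$. By convexity, $nP\,\mathrm{kl}(q,g)\le(1-2\varepsilon)L$. For means in $[\varepsilon,1-\varepsilon]$ and $r\in[0,1]$,
$$Y:=r\log\frac qg+(1-r)\log\frac{1-q}{1-g}\quad\text{satisfies}\quad Y^2\le\frac{(q-g)^2}{\varepsilon^2}\le\frac{\mathrm{kl}(q,g)}{2\varepsilon^2}.\tag{5}$$

Use Bernoulli rewards, and let $A=\{T\ge\Pi g+\varepsilon\rho\}$. Markov's inequality gives $\Pr_g(A)\le e^{-L}/\varepsilon^2$. By a change of measure and Chebyshev's inequality,
$$\Pr\nolimits_q(A)\le e^{(1-\varepsilon)L}\Pr\nolimits_g(A)+\Pr\nolimits_q\Big(\sum_iY_i>(1-\varepsilon)L\Big)\le\frac{e^{-\varepsilon L}}{\varepsilon^2}+\frac1{2\varepsilon^4L}\le\varepsilon.$$
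Outside $A$, the error under $q$ is at least $(1-2\varepsilon)D-\varepsilon\rho$. Letting $D\to\rho$ gives $R_\delta(T)\ge(1-\varepsilon)(1-3\varepsilon)\rho$. ∎

### B.4. Proof of Theorem 3.3

Apply $y\mapsto\varepsilon+(1-2\varepsilon)y$ to the rewards and the pilot, and invert this map at the end. The mean reward stays in its class and now lies in $[\varepsilon,1-\varepsilon]$.

We condition on the contexts and, except in the unconditional bounds, **drop the subscript $n$**. All optimization problems are then finite-dimensional, and their solutions can be selected measurably.

**Lemma B.5.** *Suppose $M(\delta,\delta',t)<W$ and $\varepsilon^3nt\ge1$. There is a statistic $S$ such that, for a true mean $q$ with values in $[\varepsilon,1-\varepsilon]$:*

*(i) if $q\in\mathcal F_\delta$, then $\mathbb E(S-\Pi q)_+^2\le2e^{-nt}W^2/(nt)^2$;*

*(ii) if $q\in\mathcal F_{\delta'}$, then $\mathbb E(\Pi q-(1+\varepsilon)W-S)_+^2\le2W^2e^{-\varepsilon^4nt/2}$.*

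*Proof.* Restrict both classes to values in $[\varepsilon,1-\varepsilon]$. Let $m\le M$ be the resulting concave modulus, with supergradient $\mu_0\ge0$ at $t$. Put $\mu=\mu_0+(W-m(t))/t$.

Let $(q^*,g^*)$ maximize $\Pi(q-g)-\mu P\,\mathrm{kl}(q,g)$ over the restricted classes, with $q^*\in\mathcal F_{\delta'}$ and $g^*\in\mathcal F_\delta$. Call the maximum $J\ge0$, and put $K=P\,\mathrm{kl}(q^*,g^*)$. Then
$$m(t)\le J+\mu t\le m(t)+(\mu-\mu_0)(t-K)\le W.$$
In particular, $K\le t$ and $\mu t\le W$. With $Y_i$ defined by (5) for $(q^*,g^*)$, set
$$S=\Pi g^*+\mu\Big(\frac1n\sum_iY_i-t\Big).$$

(i) Let $\beta=(q^*-g^*)/(g^*(1-g^*))$. Convexity in $r$ gives $e^Y\le1+\beta(r-g^*)$. First-order optimality of $g^*$ gives $\mu P[\beta(q-g^*)]\le\Pi(q-g^*)$. By independence,
$$\mathbb E\,e^{\sum_iY_i}\le e^{n\Pi(q-g^*)/\mu}.$$
Hence $\Pr(S-\Pi q>y)\le e^{-nt-nty/W}$ for $y\ge0$. Integrating proves (i).

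(ii) Let $\phi=\operatorname{logit}q^*-\operatorname{logit}g^*$. Optimality of $q^*$ gives $\mu P[\phi(q-q^*)]\ge\Pi(q-q^*)$. The mean of $\frac1n\sum_iY_i$ is $K+P[\phi(q-q^*)]$, so
$$\mathbb ES\ge\Pi q-J-\mu t\ge\Pi q-W.$$
By (5), $|Y_i|\le1/\varepsilon$ and $\sum_i\mathbb EY_i^2\le nt/(2\varepsilon^2)$. Use $e^y\le1+y+y^2$ on $[-1,1]$ in a Chernoff bound with parameter $\varepsilon^3$. This gives
$$\Pr\big(S<\mathbb ES-(\varepsilon+y)W\big)\le e^{-\varepsilon^3nt(y+\varepsilon/2)}.$$
Integrating proves (ii). ∎

The next lemma discretizes the profiles. The size of the net depends on neither $n$ nor the design.

**Lemma B.6.** *For $s,t>0$, there is a set $\mathcal N$ of at most $N=(2d/\varepsilon)^{2d}$ profiles, each with $U(\cdot,t)\le(1+\varepsilon)s$, that has the following property. If $\delta_0\le1$ and $U(\delta,t)\le s$, then some $\delta^+\in\mathcal N$ satisfies $\delta^+\ge\delta$ and $U(\delta^+,t)\le U(\delta,t)+\varepsilon s$.*

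*Proof.* Put $\alpha=\varepsilon/d$. For $1\le k\le d$ and $y\in[0,1]$, let
$$\psi_k(y)=\max\{\Pi f-(\alpha s/t)Pf^2:\ f\text{ level-}k,\ 0\le f\le y\}.$$
This function is continuous and nondecreasing, and $\psi_k(0)=0$. For $\delta$ as in the statement, each $f$ feasible for $\psi_k(\gamma_k)$ lies in $\mathcal F_\delta$. By (2) and Lemma B.2(a),
$$\psi_k(\gamma_k)\le\sup_{v\ge0}\{\tfrac54s\max(1,v)-\alpha sv^2/2\}\le s/\alpha.$$

Consider the grid of points $\max\{y\in[0,1]:\psi_k(y)\le j\alpha s/2\}$ for $0\le j\le\lceil2/\alpha^2\rceil$. It has at most $4/\alpha^2$ elements. One of them, $\gamma_k^+\ge\gamma_k$, satisfies $\psi_k(\gamma_k^+)-\psi_k(\gamma_k)\le\alpha s/2$. Let $\mathcal N$ consist of the profiles whose gaps $\gamma_1,\dots,\gamma_d$ lie in these grids and for which $U(\cdot,t)\le(1+\varepsilon)s$.

Let $\delta^+$ have gaps $\gamma_k^+$. Take $(g,h)$ feasible for $U(\delta^+,t)$, and decompose $h=\sum_kf_k$. Then $Pf_k^2\le t/2$. Take a maximizer for $\psi_k(\gamma_k)$ and replace it by $f_k$ on $\{f_k>\gamma_k\}$. The result is feasible for $\psi_k(\gamma_k^+)$, so
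$$\Pi(f_k-\gamma_k)_+\le\psi_k(\gamma_k^+)-\psi_k(\gamma_k)+(\alpha s/t)Pf_k^2\le\alpha s.$$
The function $f_0+\sum_{k\ge1}f_k\wedge\gamma_k\le h$ is feasible for $U(\delta,t)$ with the same $g$. Its $\Pi$-integral is at least $\Pi h-\varepsilon s$. This proves the bound on $U(\delta^+,t)$, and hence $\delta^+\in\mathcal N$. ∎

**Construction.** Put $L_0=\varepsilon^{-5}\log(300N/\varepsilon^5)$. Use the scales $s_j=(1+\varepsilon)^j\eta/\varepsilon^2$, $j\ge0$, up to the first that is at least $1$. At scale $s$, let $t_s=(L_0+L(s))/n$, and let $\mathcal N_s$ be the net for $(s,t_s)$. Skip the scale if the net is empty.

Call $\delta\in\mathcal N_s\cup\{0\}$ *light* if $\delta=0$ or $U(\delta,t_s)\le3\varepsilon s$, and *heavy* otherwise.

- A light profile has budget $t_s$ and allowance $b(\delta)=0$.
- A heavy profile has budget $2\varepsilon t_s$ and allowance $b(\delta)=U(\delta,t_s)$.

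For $\delta'\in\mathcal N_s$, let $S_{\delta,\delta'}$ be the statistic of Lemma B.5 with this budget and with $W=b(\delta)+(1+9\varepsilon)s\le3s$. The hypothesis $M<W$ follows from Lemma B.2(a) for $\delta=0$, from (b) for other light profiles, and from (c) for heavy ones. Define
$$\underline V_s=\max_{\delta'\in\mathcal N_s}\ \min_{\delta\in\mathcal N_s\cup\{0\}}\{S_{\delta,\delta'}+b(\delta)\}-2\varepsilon s.$$
Let $\overline V_s$ be one minus the same statistic computed from the rewards $1-r_i$. The classes are invariant under $q\mapsto1-q$, so each bound below has a counterpart for $\overline V_s$. The sums below count both sides.

**Part (a).** Call the positive parts in Lemma B.5 *excesses*. Suppose that at each scale we choose at most one light profile whose class contains $q$. Since $s^2e^{-nt_s}=\eta^2e^{-L_0}$ and $nt_{s_j}\ge1+\varepsilon j$, the second moments of the corresponding type (i) excesses sum to at most
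$$36Ne^{-L_0}\eta^2\sum_{j\ge0}(1+\varepsilon j)^{-2}\le\varepsilon^2\eta^2/4.\tag{6}$$

If $q\in\mathcal F_0$, choose $\delta=0$ at every scale, and let $Z$ be the largest excess. Lemma B.4 gives
$$|T-V|\le\max\{|\hat V_0-V|,\ Z+(|\Pi_nq-V|-2\varepsilon s_0)_+\}.$$
By $(y-v)_+\le y^2/(4v)$, the last positive part has unconditional $L^2$ norm at most $\varepsilon\eta/8$. After inverting the rescaling, the added RMSE is at most $\frac58\varepsilon\eta/(1-2\varepsilon)\le\varepsilon\eta$.

**Part (b).** Let $q\in\mathcal F_\delta$. Take $\bar s$ from Lemma B.3 with $\kappa=\kappa_d$, and let $s_*$ be the first scale that is at least $\bar s\wedge1$. Since $U\le\min\{\kappa_d\Omega,1\}$, we have $U(\delta,t_s)\le s$ at every scale $s\ge s_*$.

At each such scale, take $\delta^+$ from Lemma B.6. By concavity and $L_0\ge2/\varepsilon$,
$$U(\delta^+,t_s)\le s_*\Big(1+\frac{2\log(s/s_*)}{L_0}\Big)+\varepsilon s\le s_*+2\varepsilon s.\tag{7}$$
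Choosing $\delta^+$ in the inner minimum gives
$$\underline V_s-\Pi q\le s_*+\max_{\delta'}(S_{\delta^+,\delta'}-\Pi q)_+.$$
Scales where $\delta^+$ is light are covered by (6). By (7), $\delta^+$ can be heavy only when $s<s_*/\varepsilon$. The second moments of the excesses at these scales sum to at most
$$36Ne^{-2\varepsilon L_0}s_*^2/\varepsilon^3\le\varepsilon^2s_*^2.$$

At scale $s_*$, choosing $\delta^+$ in the outer maximum gives
$$\Pi q-\underline V_{s_*}\le(1+14\varepsilon)s_*+(\text{largest type (ii) excess}).$$
The second moments of these excesses sum to at most $72Ne^{-\varepsilon^5L_0}s_*^2\le\varepsilon^2s_*^2$. By Lemma B.4, the conditional $L^2$ distance between $T$ and $\Pi_nq$ is at most $(1+17\varepsilon)s_*$.

Finally, $s_*\le s_0+(1+\varepsilon)\bar s$. The unconditional RMSE on the original scale is therefore at most
$$\frac{(1+17\varepsilon)\big(s_0+(1+\varepsilon)\|\bar s\|_2\big)+\eta}{1-2\varepsilon}.$$
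Lemma B.3 and $\eta\le\rho(\delta)/L_\delta$ complete the proof. ∎

### B.5. Proof of Theorem 3.4

It suffices to treat $d=2$, since levels can be repeated. Take one context and four actions. Level $0$ has one cell, and level $1$ has cells $\{1,2\}$ and $\{3,4\}$. Put $\theta=n^{-1/2}$ and $b=\frac12n^{-1/4}\sqrt{\log n}$, and let
$$\pi_0=(\tfrac12,0,\tfrac12-\theta,\theta),\qquad\pi=(0,\tfrac32b,0,1-\tfrac32b),\qquad\delta=(1,0),\qquad\delta'=(1,1).$$
For $s$ of order $b$, we have $L(s)/n=(2+o(1))\theta b^2$. This remains true if $\eta$ is multiplied by a constant.

Since $\omega(\delta,t)\le\sqrt{2t}$, we have $\rho(\delta)=8\eta$. The pair $g=0$, $q=(0,1,0,0)$ has zero divergence. Thus $\rho(\delta')\ge3b/2$ and $L_{\delta'}\to\infty$.

Every $g\in\mathcal F_0$ is constant. At budget $(2+o(1))\theta b^2$, Pinsker's inequality gives $y:=(q(4)-g)_+=O(b)$. By (3), $\mathrm{kl}(g+y,g)\ge y^2/(2g(1-g)+2y)$ for $y>0$. Hence, uniformly in $g$,
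$$\Pi(q-g)\le b\big(\tfrac32(1-g)+2\sqrt{g(1-g)}\big)+o(b)\le(2+o(1))b,$$
where we used $2\sqrt{g(1-g)}\le2g+(1-g)/2$. Therefore $\rho(\delta')\le(2+o(1))b$.

Now suppose $R_\delta(T_n)\le K\eta$ for a constant $K\ge1$. Regard level $1$ as the only embedding, so that $\mathcal F_\delta$ becomes the class with no direct effect. Let $\rho'$ be the benchmark for unrestricted rewards in this problem, with tolerance $K\eta$. As before, $\rho'\ge3b/2$.

For fixed $v\in(0,1)$, consider
$$g=(0,0,\tfrac12,\tfrac12),\qquad q=(0,1,\tfrac12,\tfrac12+vb).$$
This pair has divergence $(2v^2+o(1))\theta b^2$ and gap $(\frac32+v+o(1))b$. It is eventually feasible at scale $\rho'$, so $\rho'\ge(\frac52-o(1))b$. Theorem 3.2 now gives
$$R_{\delta'}(T_n)\ge(\tfrac52-o(1))b\ge(\tfrac54-o(1))\rho(\delta').\qquad∎$$

### B.6. Proof of Theorem 3.5(a)

We first show that the thresholds of Proposition 3.1 can be raised without being kept monotone.

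**Lemma B.7.** *In the setting of Proposition 3.1, let $\tau'\ge\tau$ be finite with $\tau_0'=\tau_0$, and put $\zeta=u_{\tau'}-u_\tau$. Then $|P(\zeta q)|\le6\sqrt{tP\zeta^2}$ for all $q\in\mathcal F_\delta$.*

*Proof.* For $k\ge1$, put
$$y_k=w_k\wedge\tau_k'-w_k\wedge\tau_k,\qquad\zeta_k=y_k-E_{k-1}y_k,\qquad D_k=E_kq-E_{k-1}q.$$
Then $P(\zeta q)=\sum_kP(\zeta_kD_k)$. Let $G_k$ be the set where $E_{k-1}\mathbf1\{w_k>\tau_k\}>1/2$, and let $B_k=G_k\cup\{w_k>\tau_k\}$.

The function $y_k$ vanishes outside $\{w_k>\tau_k\}$. So outside $G_k$ we have $E_{k-1}y_k^2\le2E_{k-1}\zeta_k^2$ and $E_{k-1}[\zeta_kD_k]=E_{k-1}[y_kD_k\mathbf1_{B_k}]$. Cauchy–Schwarz, applied on and off $G_k$, gives
$$|P(\zeta q)|^2\le2P\zeta^2\sum_kP(D_k^2\mathbf1_{B_k}).$$

Let $\sigma$ be the first $k$ for which $B_k$ occurs. On $\{\sigma=k\}$,
$$E_k\sum_{l\ge k}D_l^2\le2\delta_{k-1}^2\le8(\max_lE_lh)^2,$$
where $h$ is the function from Appendix B.2. The second inequality uses $h\ge\delta_{k-1}$ on $\{w_k>\tau_k\}$. Doob's inequality and (4) now give $\sum_kP(D_k^2\mathbf1_{B_k})\le32Ph^2\le16t$. ∎

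We also need a truncated mean. Let $Y_1,\dots,Y_n$ be independent with $\frac1n\sum_i\mathbb EY_i^2\le v$, and let $H>0$. Put $\theta=\sqrt{H/(nv)}$, and let $\mathrm{cl}$ denote clipping to $[-1,1]$. Since $e^{\mathrm{cl}(y)}\le1+y+y^2$ for all real $y$, a Chernoff bound gives, for $y\ge0$,
$$\Pr\Big(\Big|\frac1{n\theta}\sum_i\mathrm{cl}(\theta Y_i)-\frac1n\sum_i\mathbb EY_i\Big|>(2+y)\sqrt{\frac{vH}n}\Big)\le2e^{-H(1+y)}.\tag{8}$$

**Construction.** We again condition on the contexts and drop the subscript $n$. Use the scales $s=2^i\cdot8\eta$, up to the first that is at least $1$. Put $t=L(s)/n$, and skip the scale if $\omega(0,t)>s$. Set
$$\nu=2+d/L(s),\qquad m=\lceil d/\sqrt\nu\rceil,\qquad\lambda=4s/t,\qquad Q=32s^2/t.$$

Let $v_k(y)=P\xi_k(y)^2$. For $y\le y'$, both $w_k\wedge y$ and $w_k\wedge y'-w_k\wedge y$ are nondecreasing in $w_k$. Their conditional covariance is therefore nonnegative, and
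$$P(\xi_k(y')-\xi_k(y))^2\le v_k(y')-v_k(y).\tag{9}$$

For $j\in\mathbb Z_{\ge0}^d$ with $|j|:=\sum_kj_k\le2m$, let $u^j$ be the weight with thresholds
$$\tau_0^j=\lambda,\qquad\tau_k^j=\max\{y\in[0,\lambda]:v_k(y)\le(j_k+1)Q/m\}.$$
The $\xi_k$ are martingale differences. By (9) and Proposition 3.1 for the zero profile,
$$P(u^0)^2\le(1+\sqrt\nu)Q,\qquad P(u^j-u^0)^2\le4Q.$$
The number of indices is $N'=\binom{d+2m}{2m}$, and $\log N'\le CL(s)\sqrt\nu\log\nu$.

Let $H=L(s)+\log\nu+c_0$, where $c_0\ge1$ is a universal constant chosen below. Using (8) with the second-moment bounds above, estimate $P(u^0q)$ at level $H$ and each $P((u^j-u^0)q)$ at level $H+\log N'$. Let $S_j$ be the sum of these two estimates, and define
$$T_s=\min_{|j|\le m}\ \max_{|j'|\le m}S_{j\vee j'}.$$
The bounds are $\underline V_s=T_s-\Delta_s$ and $\overline V_s=T_s+\Delta_s$, with $\Delta_s=C\sqrt{c_0}\,\nu^{1/4}\sqrt{\log\nu}\,s$ for a sufficiently large $C$ that does not depend on $c_0$.

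**Analysis.** Suppose $q\in\mathcal F_\delta$ and $\omega(\delta,t)\le s$. Let $\tau$ be as in Proposition 3.1, and put $j_k^*=\lfloor mv_k(\tau_k)/Q\rfloor$. Since $\sum_kv_k(\tau_k)\le Q$, we have $|j^*|\le m$.

For every index $j\ge j^*$, we have $\tau^j\ge\tau$ and, by (9), $P(u^j-u_\tau)^2\le(2+\sqrt\nu)Q$. Proposition 3.1 and Lemma B.7 then give
$$|P(u^jq)-\Pi q|\le C\nu^{1/4}s.$$
Moreover, $T_s$ lies between the smallest and largest of the $S_{j\vee j^*}$ with $|j|\le m$. By (8) and a union bound,
$$\Pr\big(|T_s-\Pi q|>(1+y)\Delta_s\big)\le4e^{-H(1+y)}.$$
Integrating and using $\sqrt\nu\log\nu\le\nu$ gives
$$\mathbb E(|T_s-\Pi q|-\Delta_s)_+^2\le Cc_0e^{-c_0}\eta^2/L(s)^2.$$
Choose $c_0$ so that the right sides sum to at most $\eta^2/4$ over all scales. For $q\in\mathcal F_0$, this bound applies at every scale used. Lemma B.4 and $\|\Pi_nq-V\|_2\le\eta/2$ then prove the first claim.

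For general $\delta$, take $\bar s$ from Lemma B.3 with $L_0=0$ and $\kappa=5/4$. Let $s_*$ be the first scale that is at least $\bar s\wedge1$. The analysis applies at all scales $s\ge s_*$, and $\rho(\delta)\le s_*\le2\bar s$. By Lemma B.4, the RMSE is at most $2\|\Delta_{s_*}\|_2+\eta$. Since $L(s_*)\ge L_\delta$ and $\|\bar s\|_2\le C\rho(\delta)$, the second claim follows. ∎

### B.7. Proof of Theorem 3.5(b)

Take one context and actions $0,\dots,d$. The level-$k$ cells are $\{1\},\dots,\{k\}$ and $\{0,k+1,\dots,d\}$. Put
$$m=\sqrt{d\ell}/11,\qquad\sigma=\eta e^{\ell/2}/\sqrt{m\ell},\qquad\beta_k=d^{-k}/4.$$
For $k\ge1$, let $\pi(k)=\sigma/\beta_k$ and $\pi_0(k)=1/(n\beta_k^2)$. Take $n$ so large that both policies leave at least half their mass for action $0$.

For $I\subseteq\{1,\dots,d\}$, let $q_I(k)=\frac12+\beta_k\mathbf1\{k\in I\}$. Then $q_I\in\mathcal F_{\delta^I}$, where $\delta^I_{k-1}=\max\{\beta_l:l\in I,\ l\ge k\}$ and an empty maximum is zero. Its value is $\frac12+\sigma|I|$.

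**The benchmark.** Suppose $m/2\le|I|\le2m$. Take $h\in\mathcal F_{\delta^I}$ with $2Ph^2\le t$, and put $y_k=(h(k)-h(0))_+/\beta_k$. Then $h(0)\le\sqrt t$ and $\sum_ky_k^2\le nt/2$. Also $y_k\le1/d$ for $k\notin I$. Hence
$$\omega(\delta^I,t)\le\sqrt t+\sigma(1+\sqrt{mnt}).$$
For large $\ell$, this gives $\rho(\delta^I)\le4\sigma\sqrt{m\ell}=4\eta e^{\ell/2}$.

Conversely, the function $h(k)=\beta_k\mathbf1\{k\in I\}/\sqrt{|I|}$ has $2Ph^2=2/n$. By Lemma B.2(a), $\rho(\delta^I)\ge\frac45\sigma\sqrt{|I|}$. Thus $\ell/2\le L_{\delta^I}\le2\ell$ for large $\ell$.

**The risk.** Use Bernoulli rewards, and include each $k$ in $I$ independently with probability $m/d$. Let $I'$ be an independent copy of $I$. Under $q_\emptyset\in\mathcal F_0$, the likelihood ratio of the mixture has second moment
$$\mathbb E\,(1+4|I\cap I'|/n)^n\le\exp\big((e^4-1)m^2/d\big)\le e^{\ell/2}.$$

Let $A=\{T\ge\frac12+\sigma m/4\}$. Since $R_0(T)\le2\eta$, the probability of $A$ under $q_\emptyset$ is at most $64\eta^2/(\sigma m)^2\le704e^{-\ell}$. By Cauchy–Schwarz, its probability under the mixture is at most $27e^{-\ell/4}$.

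Chebyshev's inequality gives $m/2\le|I|\le2m$ with probability at least $1-4/m$. So for large $\ell$, some such $I$ satisfies $\Pr_{q_I}(A)\le1/2$. Outside $A$, the error under $q_I$ is at least $\sigma m/4$. Therefore
$$R_{\delta^I}(T)\ge\frac{\sigma m}{4\sqrt2}\ge c\sqrt{m/\ell}\ \rho(\delta^I)\ge c\,(d/\ell)^{1/4}\rho(\delta^I).\qquad∎$$
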